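\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{method}{Algorithm}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Policy Convergence\\[4pt]
\large An Iterated Logarithm, Exact Constants, and the Cost of Maximal Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
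When a discounted MDP has several optimal policies, a learner can drive its optimality gap to zero while its policy wanders forever. Li, Lan and Zhao showed that stochastic homotopic policy mirror descent converges almost surely to the maximal-entropy optimal policy, with a polynomial loss over the $\epsilon^{-2}$ sample complexity. We determine what policy convergence costs for arbitrary learners. We first show that it is incompatible with $O(\epsilon^{-2})$ samples. The best possible gap after $n$ samples is $R\sqrt{2\log\log n/n}$ in the limit superior, and we identify $R$ exactly, at every instance, under adaptive, uniform and on-policy sampling. With a generative model, we then reach the maximal-entropy policy exactly, in finite time, by adding $O((1-\gamma)^{-3}\epsilon^{-2}\log\log(1/\epsilon))$ samples to the minimax rate. This term is tight and does not depend on the numbers of states and actions. Finally, we show that under on-policy sampling the choice of the limit is decisive. Every learner with $\tilde O(\sqrt n)$ regret can need a number of samples doubly exponential in the number of states to settle near the maximal-entropy policy. A homotopic method with $\tilde O(\sqrt n)$ regret settles near another canonical optimal policy, the analytic center, after polynomially many.
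\end{abstract}

\section{Introduction}

Let $\cS$ and $\cA$ be finite sets of states and actions with $|\cA|\ge2$, and put $\cZ=\cS\times\cA$. Fix a discount factor $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. An instance $M=(P,c)$ of a Markov decision process (MDP) consists of a transition kernel $P$ and a cost $c\in[0,1]^{\cZ}$. A stationary randomized policy $\pi$ has value
\[
V^\pi(s)=\EE\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\ \Big|\ s_0=s\Big].
\]
Given an initial distribution $\rho$ with full support, we set
\[
f_M(\pi)=\EE_{s\sim\rho}V^\pi(s),\qquad f_M^*=\min_\pi f_M(\pi),\qquad \gap_M(\pi)=f_M(\pi)-f_M^*.
\]
Let $\Delta(s,a)=Q^*(s,a)-V^*(s)$ denote the gap values, and let $\cZ^*=\{z:\Delta(z)=0\}$. The set $\Pi^*$ of optimal policies consists of the policies supported in $\cZ^*$. Its member of maximal entropy, $\pi_U$, is uniform on the optimal actions of each state.

The cost of making the gap small is well understood. With a generative model, $\tilde\Theta(|\cZ|H^3/\epsilon^2)$ sampled transitions are necessary and sufficient for $\epsilon$-optimality at every state \cite{AMK,SWWYY,AKY}. Such guarantees allow the policy to jump among very different optimal behaviors indefinitely. Li, Lan and Zhao \cite{LLZ} asked whether the policy itself converges, and proved that homotopic policy mirror descent converges to $\pi_U$. With exact evaluations, policy convergence has since been proved for unregularized policy mirror descent with decomposable mirror maps \cite{LW1}, and disproved for general ones \cite{LW2}. With sampled evaluations, two basic questions remain.

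The first is whether policy convergence must be paid for in samples. The stochastic method of \cite[Section 5.3]{LLZ} converges almost surely, with sample complexity $\tilde O((|\cZ|H^7/\epsilon^2)^{1/(1-2\beta)})$ for a fixed $\beta\in(0,1/2)$. Its convergence proof does not cover $\beta=0$. The loss could belong to the analysis, to the method, or to the problem.

The second is whether it matters which optimal policy is the limit. All optimal policies have the same value, so the preference for $\pi_U$ looks like a free choice.

\medskip\noindent\textbf{Summary of Contributions.}
We answer both questions for arbitrary learning algorithms.

First, a loss is unavoidable. If the policy converges almost surely, even to a random limit, then the worst-case gap after $n$ samples is at least of order $H^{3/2}\sqrt{\log\log n/n}$ for infinitely many $n$ (Theorem \ref{thm:lower} and Corollary \ref{cor:pac}).

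Second, we find the exact constant. It is the radius of the set of optimal policies around the limit, in a norm determined by the sampling model. For any continuous rule for choosing the limit, one learner attains this constant at all instances, up to an arbitrarily small error (Theorem \ref{thm:upper}).

Third, with adaptive access to a generative model, the price is additive. One learner is $\epsilon$-optimal with probability $1-\delta$ after
\[
O\Big(\frac{H^3}{\epsilon^2}\Big(|\cZ|\log\frac{|\cZ|H}{\delta}+\log\log\frac1\epsilon\Big)\Big)
\]
samples, for every small $\epsilon$, and almost surely outputs exactly $\pi_U$ from some time on (Theorem \ref{thm:additive}). The second term cannot be improved.

Finally, for a learner that samples with its own policy, maximal entropy is the wrong limit. There is an instance with $H=|\cS|$, whose nonzero gap values equal one, on which any learner with a $\mathrm{poly}(|\cZ|,H)\,\tilde O(\sqrt n)$ regret guarantee needs $\exp(\exp(\Omega(|\cS|)))$ samples to settle near $\pi_U$ (Theorem \ref{thm:lock}). A vanishing logarithmic barrier on the visitation measure selects a different optimal policy. It has such a regret guarantee and settles after polynomially many samples (Theorem \ref{thm:center}).

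\medskip\noindent\textbf{A Preview.}
As $\epsilon\to0$, the best worst-case sample complexity of a convergent learner is $2R^2\epsilon^{-2}\log\log(1/\epsilon)$, in the sense of Corollary \ref{cor:exact}. The table gives the order of $R^2$, under the mild conditions of Proposition \ref{prop:values}.
\begin{center}
\begin{tabular}{lcc}
\hline
Sampling & Best choice of limit & Limit $\pi_U$\\
\hline
Adaptive & $\Theta(H^3)$ & $\Theta(H^3)$\\
Uniform & $\Theta(|\cZ|H^3)$ & $\Theta(|\cZ|H^3)$\\
On-policy & $\Theta(|\cZ|H^3)$ & $\Omega\big((\gamma|\cA|)^{|\cS|-2}H^3\big)$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Organization of the Paper.}
Section \ref{sec:setup} defines the sampling models and the radius. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the matching learners. Section \ref{sec:onpolicy} contains the non-asymptotic separation under on-policy sampling. Section \ref{sec:conclusion} lists what remains open.

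\subsection{Notation and Terminology}

For $z=(s,a)$, the visitation measure is $d^\pi(z)=(1-\gamma)\sum_t\gamma^t\PP(s_t=s,a_t=a)$, where $s_0\sim\rho$. We put
\[
\sigma(z)^2=\gamma^2\operatorname{Var}_{s'\sim P(\cdot|z)}V^*(s'),\qquad
\Delta^*=\min_{z\notin\cZ^*}\Delta(z),\qquad
\alpha_n=\sqrt{2\log\log(n+2)/n}.
\]
The instance appears as a subscript when needed. For policies, $\|\pi-\pi'\|_p=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_p$. The letters $C$ and $C'$ denote positive constants that may change between occurrences.

A \emph{pattern} is a set $B\subseteq\cZ$ containing at least one action of each state, and $\Pi_B$ is the set of policies supported in $B$. The map $\pi\mapsto d^\pi$ is a homeomorphism from $\Pi_B$ onto a polytope \cite{Puterman}. The \emph{analytic center} of $\Pi_B$ is the unique maximizer of $\sum_{z\in B}\log d^\pi(z)$. By first-order optimality, its visitation measure $\bar d$ satisfies
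\begin{equation}\label{eq:center}
\sum_{z\in B}d^\pi(z)/\bar d(z)\le|B|\qquad\text{for all }\pi\in\Pi_B.
\end{equation}
We write $\pi_C$ for the analytic center of $\Pi^*$.

We use two standard martingale facts. If $X_n$ has bounded increments and predictable variation $W_n$, the law of the iterated logarithm \cite{Stout,Freedman} gives
\begin{equation}\label{eq:lil}
|X_n|/n\le\big(\sqrt{W_n/n}+o(1)\big)\alpha_n\quad\text{almost surely.}
\end{equation}
If $N$ counts the occurrences of finitely many adapted events whose conditional probabilities sum to $D$, then $\EE e^{D/2-N}\le1$, so
\begin{equation}\label{eq:chernoff}
\PP(N\le D/2-t)\le e^{-t}.
\end{equation}

\section{Learners and the Radius of an Optimal Policy}\label{sec:setup}

A learner knows everything except $P$, and may randomize. At step $n$, a pair $z_n=(s_n,a_n)$ is selected, the learner observes $s_n'\sim P(\cdot|z_n)$, and it outputs a policy $\pi_n$. We consider three ways of selecting the pairs.
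\begin{itemize}
\item[(G)] \emph{Adaptive generative model.} The learner chooses $z_n$.
\item[(U)] \emph{Uniform sampling.} The $z_n$ are independent and uniform on $\cZ$.
\item[(O)] \emph{On-policy sampling.} With probability $\gamma$ we have $s_{n+1}=s_n'$. Otherwise a reset occurs and $s_{n+1}\sim\rho$, as at the first step. The learner is told of a reset before it outputs $\pi_n$, and $a_{n+1}\sim\pi_n(\cdot|s_{n+1})$.
\end{itemize}
Model (G) can simulate the other two. Let $N_n(z)$ be the number of selections of $z$ up to step $n$.

\begin{definition}[Price]
The price of a learner at $M$ is
\[
\Lambda(M)=\sup_{M_n\to M}\ \limsup_{n\to\infty}\ \alpha_n^{-1}\,\EE_{M_n}\gap_{M_n}(\pi_n).
\]
\end{definition}

A diagonal argument shows that $\Lambda$ is upper semicontinuous. Since the set of instances is compact,
\begin{equation}\label{eq:worst}
\sup_M\Lambda(M)=\limsup_{n\to\infty}\ \alpha_n^{-1}\sup_M\EE_M\gap_M(\pi_n).
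\end{equation}
A learner with worst-case expected gap $O(n^{-1/2})$ has price zero everywhere.

\begin{definition}[Radius]\label{def:radius}
For a pattern $B$ and $\pi\in\Pi_B$, let
\[
R(M,B,\pi)=H\max_{\pi'\in\Pi_B}\|d^\pi-d^{\pi'}\|_\circ .
\]
In model (G), $\|y\|_\circ=\sum_z\sigma(z)|y(z)|$. In models (U) and (O),
\[
\|y\|_\circ^2=\sum_z\sigma(z)^2y(z)^2/\omega(z),
\]
where $\omega$ is uniform in (U) and $\omega=d^\pi$ in (O). Here $0/0=0$, and a positive number divided by zero is $\infty$. We abbreviate $R(M,\pi)=R(M,\cZ^*,\pi)$.
\end{definition}

Similar norms occur in experimental design for policy identification \cite{WJ}.

\begin{definition}[Selection Rule]
A selection rule assigns to every instance $M$ and pattern $B$ a policy $\psi(M,B)$ whose support is exactly $B$, continuously in $M$. A learner \emph{implements} $\psi$ if $\pi_n\to\psi(M,\cZ^*_M)$ almost surely on every $M$. We set
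\[
R_\psi(M)=\max_{\text{patterns }B\subseteq\cZ^*_M}R(M,B,\psi(M,B)).
\]
\end{definition}

The uniform policy on $B$ and the analytic center are selection rules. Implementing them means converging to $\pi_U$ and to $\pi_C$, respectively.

We record two elementary lemmas.

\begin{lemma}\label{lem:perturb}
(i) Let $M=(P,c)$, $M'=(P',c)$ and $e=\gamma(P'-P)V^*_M$. Then $V^\pi_{M'}-V^*_M$ is the value of $\pi$ for the kernel $P'$ and the cost $\Delta_M+e$. In particular,
\[
f_{M'}(\pi)-f^*_M=H\ip{d^\pi_{M'}}{\Delta_M+e},\qquad \gap_M(\pi)=H\ip{d^\pi_M}{\Delta_M}.
\]
(ii) If $\nu(s,a)=\pi(a|s)\big[(1-\gamma)\rho(s)+\gamma\sum_z\nu(z)P(s|z)\big]+r(s,a)$ for all $(s,a)$, then $\|\nu-d^\pi\|_1\le H\|r\|_1$.
\end{lemma}

\begin{proof}
We have $\Delta_M(z)+e(z)=c(z)+\gamma P'V^*_M(z)-V^*_M(s)$. The last two terms telescope along a trajectory of $M'$, which gives (i). The measure $d^\pi$ solves the equation in (ii) with $r=0$. Subtracting gives $\|\nu-d^\pi\|_1\le\gamma\|\nu-d^\pi\|_1+\|r\|_1$.
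\end{proof}

\begin{lemma}\label{lem:counts}
In model (O), for every policy $\pi$, almost surely
\[
\|N_n/n-d^\pi\|_1\le\frac Hn\sum_{t<n}\|\pi_t-\pi\|_1+o(1).
\]
\end{lemma}

\begin{proof}
The strong law for martingales gives $N_n(s,a)=\sum_{t\le n}\one\{s_t=s\}\pi_{t-1}(a|s)+o(n)$. It also gives $\sum_aN_n(s,a)=(1-\gamma)\rho(s)n+\gamma\sum_zN_n(z)P(s|z)+o(n)$. Apply Lemma \ref{lem:perturb}(ii) to $\nu=N_n/n$.
\end{proof}

\section{The Necessity of an Iterated Logarithm}\label{sec:lower}

In this section we show that a learner which converges on $M$ must overlook some perturbations of $M$ of size $\alpha_n$. Fix $M$ and $u\in\RR^{\cZ}$. For small $\lambda>0$, define $M_\lambda=(P_\lambda,c)$ by
\[
P_\lambda(s'|z)=P(s'|z)\big(1+\lambda\xi(z,s')\big),\qquad \xi(z,s')=\gamma u(z)\big(V^*(s')-PV^*(z)\big).
\]
Then $\gamma(P_\lambda-P)V^*=\lambda u\sigma^2$, and visitation measures change by $O(\lambda)$. Since $\Delta\ge0$, Lemma \ref{lem:perturb} gives, uniformly over all policies $\pi$ and all $\pi'\in\Pi^*$,
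\begin{equation}\label{eq:loss}
\gap_{M_\lambda}(\pi)\ge f_{M_\lambda}(\pi)-f_{M_\lambda}(\pi')\ge H\lambda\ip{d^\pi-d^{\pi'}}{u\sigma^2}-O(\lambda^2).
\end{equation}
The information collected about $\lambda$ in $n$ steps is $I_n=\sum_{t\le n}u(z_t)^2\sigma(z_t)^2$.

\begin{lemma}\label{lem:hide}
Suppose that on $M$, almost surely, $\pi_n\to\pi_\infty$ and $\limsup I_n/n\le I$, where $I<1$ is a constant. Then along some subsequence of $n$ there are numbers $\lambda\sim\alpha_n$ such that the law of $\pi_n$ on $M_\lambda$ converges weakly to the law of $\pi_\infty$ on $M$.
\end{lemma}

\begin{proof}
Choose $I'>I$ and $q\in(0,1)$ with $(1+q)I'<1$. Put $n_j=j!$ and $\lambda_j=\sqrt{2\log j/n_j}$, so that $\lambda_j\sim\alpha_{n_j}$. Block $j$ consists of the steps in $(n_{j-1},n_j]$. Call step $n$ \emph{active} if $I_n\le I'n$. This is decided before $s_n'$ is drawn, and on $M$ almost surely all late steps are active. Let
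\[
L_j=\prod_{\text{active }n\text{ in block }j}\big(1+\lambda_j\xi(z_n,s_n')\big),\qquad \mathbb Q_j=L_j\cdot\PP_M.
\]
Under $\mathbb Q_j$, the active steps of block $j$ use $P_{\lambda_j}$ and all other steps use $P$.

Given the past and $z_n$, the variable $\xi$ is bounded and centered, with variance $u(z_n)^2\sigma(z_n)^2$. By Taylor's formula, the conditional mean of $(1+\lambda_j\xi)^{1+q}$ is at most
\[
\exp\big(\tfrac12(1+C\lambda_j)q(1+q)\lambda_j^2u(z_n)^2\sigma(z_n)^2\big).
\]
These variances sum to at most $I'n_j$ over the active steps of the block. Hence $\EE_ML_j^{1+q}\le j^{q(1+q)I'+o(1)}$.

The variables $L_j-1$ are martingale differences. The von Bahr--Esseen inequality \cite{vBE} states that $\EE|\sum_jX_j|^p\le2\sum_j\EE|X_j|^p$ for martingale differences and $p\in[1,2]$. It yields
\begin{equation}\label{eq:mixture}
\EE_M\Big|\frac1J\sum_{j=J+1}^{2J}L_j-1\Big|^{1+q}\le J^{-q+q(1+q)I'+o(1)}\longrightarrow0.
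\end{equation}

Consider the bounded random variable
\[
D_J=\sup_{n\ge n_J}\|\pi_n-\pi_{n_J}\|_1+\one\{\text{some step after }n_J\text{ is inactive}\}.
\]
We have $\EE_MD_J\to0$. By \eqref{eq:mixture}, the average of $\EE_{\mathbb Q_j}D_J$ over $j\in(J,2J]$ also tends to zero. Choose $j=j(J)$ in this range with $\EE_{\mathbb Q_j}D_J\to0$. The policy $\pi_{n_J}$ has the same law under $\mathbb Q_j$ and $\PP_M$. Therefore the law of $\pi_{n_j}$ under $\mathbb Q_j$ converges to that of $\pi_\infty$.

It remains to compare $\mathbb Q_j$ with $\PP_{M_{\lambda_j}}$ up to step $n_j$. Their Kullback--Leibler divergence on the first $n_{j-1}$ steps is $O(\lambda_j^2n_{j-1})=O(\log j/j)$. Within block $j$ they can be coupled until the first inactive step, which occurs with $\mathbb Q_j$-probability $o(1)$. So their total variation distance tends to zero.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
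Suppose that $\pi_n\to\pi_\infty\in\Pi^*$ almost surely on $M$. In model (O), suppose also that $\pi_\infty$ is not random. Define $\bar\pi\in\Pi^*$ by $d^{\bar\pi}=\EE d^{\pi_\infty}$. Then
\[
\Lambda(M)\ge R(M,\bar\pi).
\]
Moreover, a learner that implements a selection rule $\psi$ has $\Lambda(M)\ge R_\psi(M)$ for every $M$.
\end{theorem}

\begin{proof}
Let $I(u)=\max_zu(z)^2\sigma(z)^2$ in model (G). In the other models let $I(u)=\ip{\omega}{u^2\sigma^2}$, with $\omega$ as in Definition \ref{def:radius} for $\bar\pi$. Then $\limsup I_n/n\le I(u)$ almost surely. In model (O) this follows from Lemma \ref{lem:counts}.

Fix $\pi'\in\Pi^*$ and put $y=d^{\bar\pi}-d^{\pi'}$. If $I(u)<1$, then Lemma \ref{lem:hide} and \eqref{eq:loss} give $\Lambda(M)\ge H\ip{y}{u\sigma^2}$. The supremum of $\ip{y}{u\sigma^2}$ over such $u$ is $\|y\|_\circ$, by $\ell_1$--$\ell_\infty$ duality in (G) and weighted $\ell_2$ duality otherwise. Maximizing over $\pi'$ proves the first claim.

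For the second, take a pattern $B\subseteq\cZ^*$ and $t\in(0,1)$, and let
\begin{equation}\label{eq:subpattern}
M^t=\big(P,\ (1-t)c+t\one_{\cZ\setminus B}\big).
\end{equation}
This instance has optimal value $(1-t)V^*$, and its set of optimal pairs is $B$. Hence $\Lambda(M^t)\ge R(M^t,B,\psi(M^t,B))$. Let $t\to0$. The right side is continuous and $\Lambda$ is upper semicontinuous, so $\Lambda(M)\ge R(M,B,\psi(M,B))$.
\end{proof}

If the limit is suboptimal with positive probability, then trivially $\Lambda(M)=\infty$.

Our explicit instances use two kinds of states, adapted from \cite{AMK}, and assume $\gamma\ge1/2$. A \emph{sink} is absorbing. There action $1$ costs $0$ and the other actions cost $1$. At a \emph{leaky state}, every action costs $1$, stays with probability $\gamma$, and otherwise leads to a sink. The value $v$ and the variance at a leaky state satisfy
\begin{equation}\label{eq:leaky}
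v=\frac1{1-\gamma^2}\ge\frac H2,\qquad \sigma^2=\gamma^3(1-\gamma)v^2\ge\frac H{32}.
\end{equation}
A chain started at a leaky state gives it visitation $1/(1+\gamma)\ge1/2$. States left unspecified in a construction are sinks.

\begin{corollary}\label{cor:pac}
Let $\gamma\ge1/2$, and consider the instance with one leaky state $x$, where $\rho(x)\ge1/2$. In any of the three models, suppose that $\pi_n$ converges almost surely on this instance. Then for infinitely many $n$ there is an instance on which $\gap(\pi_n)\ge H^{3/2}\alpha_n/C$ with probability at least $1/3$, where $C$ is absolute.
\end{corollary}

\begin{proof}
For some $a\in\{1,2\}$ we have $\PP(\pi_\infty(a|x)\le1/2)\ge1/2$. Take $u=-\one_{(x,a)}/(2\sigma(x,a))$, so that $I_n\le n/4$. Let $\pi'\in\Pi^*$ play $a$ at $x$. The visitation of $x$ is at least $1/4$ and does not depend on the policy. So \eqref{eq:loss} gives
\[
\gap_{M_\lambda}(\pi)\ge H\lambda\sigma(x,a)\big(1-\pi(a|x)\big)/8-O(\lambda^2).
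\]
Along the subsequence of Lemma \ref{lem:hide}, the event $\pi_n(a|x)<3/4$ has probability at least $1/2-o(1)$. Now use \eqref{eq:leaky}.
\end{proof}

Thus a convergent learner needs $\Omega(H^3\epsilon^{-2}\log\log(1/\epsilon))$ samples along a sequence $\epsilon\to0$. No choice of stepsizes or regularizers can avoid this.

\emph{Connections to Sequential Analysis.}
The iterated logarithm has the same origin as in Farrell's bound for testing the sign of a mean \cite{Farrell}, which was brought to best-arm identification in \cite{JMNB}. The conflict between consistent model selection and minimax estimation is another relative \cite{HQ,Yang,PG}. Averaging likelihood ratios over many alternatives, as in \eqref{eq:mixture}, is a device from multiscale testing \cite{DS}. For bandits, the stability of arm allocations and its tension with minimax regret are studied in \cite{KZ,PK,ChenLu}. In Theorem \ref{thm:lower} the learner never has to stop or to declare a tie. Convergence of its output alone forces the loss.

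\section{Attaining the Price}\label{sec:upper}

We now construct matching learners. Both keep a candidate for the limit and depart from it only on strong evidence that it is suboptimal, in the manner of Hodges' estimator.

\subsection{The Exact Constant}

Fix a selection rule $\psi$ and $\eta\in(0,1)$. Hats refer to the empirical instance $\hat M_n=(\hat P_n,c)$, whose rows at unseen pairs are arbitrary.

\begin{method}[Guarded selection]\label{alg:guard}
Start with the uniform policy and a uniformly chosen action. After step $n$, do the following.
\begin{enumerate}
\item Compute $B_n=\{z:\hat\Delta_n(z)\le n^{-1/4}\}$, the candidate $\bar\pi_n=\psi(\hat M_n,B_n)$, and a deterministic optimal policy $\hat\pi_n$ of $\hat M_n$. Set
\[
\hat R_n=R(\hat M_n,B_n,\bar\pi_n),\quad \hat g_n=\gap_{\hat M_n}(\bar\pi_n),\quad
y_n=\hat d_n^{\bar\pi_n}-\hat d_n^{\hat\pi_n},\quad w_n=\frac1{1+\sqrt n\,\hat\Delta_n}.
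\]
\item In models (U) and (O), raise an \emph{alarm} if $\hat g_n>(\hat R_n+\eta)\alpha_n$.
\item In model (G), draw the next pair $z=(s,a)$ from the distribution $\omega_n\propto\hat\sigma_n|y_n|+\eta/(2H|\cZ|)$. Its entries exceed a deterministic $\omega_0>0$. On observing $s'$, record
\[
G_{n+1}=\frac{Hy_n(z)}{\omega_n(z)}\big(c(z)+\gamma\hat V^*_n(s')-\hat V^*_n(s)\big).
\]
Let $T_n=\frac1n\sum_{t=2}^nG_t$. Raise an alarm at step $n$ if $T_n>(\hat R_n+\eta)\alpha_n$, if $\hat g_n>3H^2\alpha_n/\omega_0$, or if $B_t\ne B_n$ for some $t\in[\sqrt n,n]$.
\item On an alarm, output $\pi_n\propto w_n$. Otherwise output $\pi_n=\bar\pi_n$ in (G) and (U), and $\pi_n\propto\bar\pi_n+w_n\one_{\cZ\setminus B_n}$ in (O). Normalization is done state by state.
\end{enumerate}
\end{method}

The weights $w_n$ are the inverse gap weights of \cite{AL}. In this subsection, constants may depend on everything except the instance and the time.

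By compactness, $\psi(M,B)$ is bounded below on $B$. In model (O), resets reach each state with probability at least $(1-\gamma)\rho(s)$. Hence in all three models, conditionally on the first $n$ transitions,
\begin{equation}\label{eq:explore}
\PP(z_{n+1}=z\mid\text{past})\ge w_n(z)/C\ge1/(C'\sqrt n).
\end{equation}
In particular $\hat P_n-P\to0$ almost surely, and in probability uniformly over instances. The next lemma bounds the estimation error with no logarithmic loss.

\begin{lemma}\label{lem:error}
Fix $\kappa\in(0,1/2]$. Let $e_n=\gamma(\hat P_n-P)V^*$ and $E_n=\max_z(|e_n(z)|-\kappa\Delta(z))_+$. Then
\begin{equation}\label{eq:gaps}
\|\hat V^*_n-V^*\|_\infty\le HE_n,\qquad |\hat\Delta_n-\Delta|\le\Delta/2+3HE_n.
\end{equation}
Moreover, $Y_j=2^{j/2}\max_{2^j\le n<2^{j+1}}E_n$ satisfies $\PP(Y_j>y)\le Ce^{-\sqrt y/C}$ for all $j,y\ge0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:perturb}(i), $U=\hat V^*_n-V^*$ is the optimal value for the cost $\Delta+e_n$. This cost is at least $-E_n$ everywhere and at most $E_n$ on $\cZ^*$. So $\|U\|_\infty\le HE_n$. The identity $\hat\Delta_n(z)-\Delta(z)=e_n(z)+\gamma\hat P_nU(z)-U(s)$ then gives \eqref{eq:gaps}.

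We claim that, for $y\ge2$,
\begin{equation}\label{eq:recursion}
\PP(Y_{j+1}>y)\le\PP(Y_j>y^{3/2})+Ce^{-\sqrt y/C}.
\end{equation}
Since $E_n\le H$, we may assume $y\le H2^{(j+1)/2}$. Fix $z$, and put
\[
b=2^{j/2}\Delta(z),\qquad r=\kappa\Delta(z)+y2^{-(j+1)/2}\le2H.
\]
Suppose $Y_j\le y^{3/2}$. By \eqref{eq:explore} and \eqref{eq:gaps}, the conditional probabilities of selecting $z$ in the steps $(2^j,2^{j+1}]$ sum to at least $4m$, where $m=2^j/(C(b+y^{3/2}))$. By \eqref{eq:chernoff}, the probability that this happens and yet $N_{2^{j+1}}(z)<m$ is at most $e^{-m}$.

The successive transitions observed from $z$ are i.i.d. By Hoeffding's maximal inequality, the probability that $|e_n(z)|>r$ at some time with $N_n(z)\ge m$ is at most $2e^{-2mr^2/H^2}$. Finally,
\[
4H^2m\ge mr^2\ge\frac{(b+y)^2}{C(b+y^{3/2})}\ge\frac{\sqrt y}{C}.
\]
A union bound over $z$ proves \eqref{eq:recursion}. For $y\ge\max\{2,H\}$, iterate it down to $Y_0\le H$. The error terms sum to at most $Ce^{-\sqrt y/C}$. Smaller $y$ are covered by enlarging $C$.
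\end{proof}

\begin{theorem}[Exact Price]\label{thm:upper}
In each of the three models, Algorithm \ref{alg:guard} implements $\psi$, and
\[
\Lambda(M)\le R_\psi(M)+\eta\qquad\text{for every }M.
\]
\end{theorem}

\begin{proof}
\emph{Convergence.}
Fix $M$. Lemma \ref{lem:error} and the Borel--Cantelli lemma give $E_n=o(n^{-1/4})$ almost surely. By \eqref{eq:gaps}, $B_n=\cZ^*$ for all large $n$. Hence $\bar\pi_n\to\bar\pi=\psi(M,\cZ^*)$ and $\hat R_n\to R=R(M,\bar\pi)$. It suffices to show that there are finitely many alarms.

For large $n$, Lemma \ref{lem:perturb}(i) gives
\begin{equation}\label{eq:null}
\hat g_n=H\ip{y_n}{e_n}\le2HE_n.
\end{equation}
Let $X_n(z)=N_n(z)e_n(z)$. For each $h\in\RR^{\cZ}$, the process $\ip{h}{X_n}$ is a martingale with bounded increments. Conditioning on the selected pairs, its predictable variation is $\ip{N_n}{h^2\sigma^2}$.

Consider (U) and (O), with $\omega$ as in Definition \ref{def:radius} for $\bar\pi$. It is positive on $\cZ^*$. The vector $y_n$ is within $o(1)$ of one of finitely many vectors $y=d^{\bar\pi}-d^{\pi'}$, with $\pi'\in\Pi^*$ deterministic. Apply \eqref{eq:lil} to each $X_n(z)$ and to each $\ip{y/\omega}{X_n}$. We obtain a constant $\theta\in(0,1)$ such that almost surely, for all large $n$,
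\begin{equation}\label{eq:quiet}
\|N_n/n-\omega\|_1\le\theta\ \Longrightarrow\ \hat g_n\le(R+\eta/2)\alpha_n\ \Longrightarrow\ \text{no alarm at }n.
\end{equation}
This settles model (U).

In model (O), alarms change the sampling. Put $\theta'=\theta/(3H)$. If $n$ is large and $[\theta'n,n)$ contains no alarm, then Lemma \ref{lem:counts} verifies the hypothesis of \eqref{eq:quiet}. By induction, no alarm ever occurs again. By Lemma \ref{lem:error}, the event that $2HE_t\le\eta\alpha_t$ for all $t\in[\theta'n,n)$ has probability tending to one. So almost surely it occurs for infinitely many $n$. By \eqref{eq:null}, such a window contains no alarm when $n$ is large.

In model (G), $y_t$ is a difference of two visitation measures of $\hat M_t$. Hence $\sum_zy_t(z)(\gamma\hat P_tU(z)-U(s))=0$ for every $U\in\RR^{\cS}$. Taking $U=\hat V^*_t-V^*$ gives
\begin{equation}\label{eq:mean}
\EE[G_{t+1}\mid\text{past}]=H\ip{y_t}{\Delta}+H\gamma\ip{y_t}{(P-\hat P_t)U}
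=H\ip{y_t}{\Delta}+O(\|\hat P_t-P\|^2).
\end{equation}
Since $\liminf N_t(z)/t\ge\omega_0$, we have $\|\hat P_t-P\|=O(\alpha_t)$ almost surely. Also $\ip{y_t}{\Delta}=0$ eventually, so the means \eqref{eq:mean} contribute $o(\alpha_n)$ to $T_n$. The conditional second moment of $G_{t+1}$ is
\[
H^2\sum_z\frac{y_t(z)^2\hat\sigma_t(z)^2}{\omega_t(z)}+o(1)\le(\hat R_t+\eta/2)^2+o(1).
\]
Thus \eqref{eq:lil} gives $\limsup T_n/\alpha_n\le R+\eta/2$. Together with \eqref{eq:null}, it also gives $\limsup\hat g_n/\alpha_n\le2H^2/\omega_0$. All three alarm conditions therefore fail eventually.

\emph{Price.}
Let $M_n\to M$, and run $n$ steps on $M_n$. Quantities without hats now refer to $M_n$.

On an alarm, and always outside $B_n$, we have $\pi_n\le w_n$. Since $w_n\hat\Delta_n\le n^{-1/2}$, \eqref{eq:gaps} shows that these actions contribute at most $C(n^{-1/2}+E_n)=o_P(\alpha_n)$ to the gap. Without an alarm, $\hat g_n\le C\alpha_n$. Since $\hat d_n^{\bar\pi_n}$ is bounded below on $B_n$, this implies
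\begin{equation}\label{eq:small}
\max_{z\in B_n}\Delta(z)\le C(\alpha_n+E_n).
\end{equation}
Thus $\gap(\pi_n)/\alpha_n$ is bounded in $L^2$, and it suffices to bound it in probability on the event of no alarm. We work on this event. There $\|\pi_n-\bar\pi_n\|_1=O(n^{-1/4})$, so by \eqref{eq:small},
\begin{equation}\label{eq:reduce}
\gap(\pi_n)\le H\ip{\hat d_n^{\bar\pi_n}}{\Delta}+o_P(\alpha_n).
\end{equation}

In models (U) and (O), Lemma \ref{lem:perturb}(i) and \eqref{eq:gaps} give
\[
(1-\kappa)H\ip{\hat d_n^{\bar\pi_n}}{\Delta}\le\hat g_n+2HE_n\le(\hat R_n+\eta)\alpha_n+o_P(\alpha_n).
\]
In model (G), the $G_t$ are bounded, $\EE\|\hat P_t-P\|^2\le C/t$, and $\ip{\hat d_t^{\hat\pi_t}}{\Delta}\le6HE_t$ by \eqref{eq:gaps}. Hence \eqref{eq:mean} gives
\[
T_n=\frac Hn\sum_{t<n}\ip{\hat d_t^{\bar\pi_t}}{\Delta}+O_P(n^{-1/2}).
\]
All terms of the sum are nonnegative. For $t\ge\sqrt n$ we have $B_t=B_n$. By uniform continuity of $\psi$, the average of $\|\hat d_t^{\bar\pi_t}-\hat d_n^{\bar\pi_n}\|_1$ over these $t$ is $o_P(1)$. By \eqref{eq:small},
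\[
H\ip{\hat d_n^{\bar\pi_n}}{\Delta}\le T_n+o_P(\alpha_n)\le(\hat R_n+\eta)\alpha_n+o_P(\alpha_n).
\]

Finally, $\hat M_n\to M$ in probability. So $B_n\subseteq\cZ^*_M$ with probability tending to one, and $\hat R_n\le R_\psi(M)+o_P(1)$. Inserting these bounds in \eqref{eq:reduce} gives $\Lambda(M)\le(R_\psi(M)+\eta)/(1-\kappa)$. The algorithm does not depend on $\kappa$, so we may let $\kappa\to0$.
\end{proof}

\subsection{The Worst-case Price}

\begin{corollary}\label{cor:exact}
In each model, the infimum of \eqref{eq:worst} over learners that converge almost surely to $\pi_U$ on every instance is $\sup_MR(M,\pi_U)$. The infimum over learners that have a nonrandom almost sure limit on every instance is $\sup_M\inf_{\pi\in\Pi^*}R(M,\pi)$. In models (G) and (U), allowing random limits does not change this value.
\end{corollary}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. For the upper bounds we use Theorem \ref{thm:upper}. The instance \eqref{eq:subpattern} satisfies $R(M^t,\pi)=(1-t)R(M,B,\pi)$, so the maximum over patterns in $R_\psi$ does not increase either supremum.

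It remains to find a selection rule that nearly minimizes the radius. In each model, $R(M,B,\pi)^2$ is convex in $d^\pi$. For $t\in(0,1)$, let $\psi(M,B)$ minimize $R(M,B,\pi)^2-t\sum_{z\in B}\log d^\pi(z)$. The minimizer is unique and uniformly positive on $B$, hence continuous in $M$. Compare it with $(1-t)d^\pi+td^{\mathrm{unif}(B)}$ for any $\pi\in\Pi_B$. This shows that its squared radius exceeds the infimum by $O(t\log(2/t))$, uniformly in $M$.
\end{proof}

\begin{proposition}\label{prop:values}
Let $\gamma\ge1/2$, $|\cS|\ge4$ and $H\ge\log_2|\cS|$. The squares of the two quantities in Corollary \ref{cor:exact}, maximized over $\rho$, have the orders given in the table of the introduction. In model (O), the limit $\pi_C$ attains the best order.
\end{proposition}

\begin{proof}
For $z\in\cZ^*$ we have $\gamma PV^*(z)=V^*(s)-c(z)$, so $\sigma(z)^2\le\gamma P(V^*)^2(z)-V^*(s)^2+2H$. The first two terms have a nonpositive sum when averaged against any visitation measure. Hence $\ip{d^\pi}{\sigma^2}\le2H$ for all $\pi\in\Pi^*$. The Cauchy--Schwarz inequality gives $R(M,\pi)^2\le8H^3$ in (G), and consequently $R(M,\pi)^2\le8|\cZ|H^3$ in (U). In (O), \eqref{eq:center} gives $(d^{\pi'}-\bar d)^2/\bar d\le|\cZ|d^{\pi'}+\bar d$. So $R(M,\pi_C)^2\le4|\cZ|H^3$.

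For the lower bounds, first take the instance of Corollary \ref{cor:pac}. Every $\pi$ gives some action $a$ probability at most $1/2$ at $x$. Always playing $a$ raises $d(x,a)$ by at least $1/8$. By \eqref{eq:leaky}, $R^2=\Omega(H^3)$ in (G) and (O), and $R^2=\Omega(|\cZ|H^3)$ in (U).

For (O) we may thus assume $|\cZ|\ge128$. Take a binary tree of depth $\lfloor\log_2|\cS|\rfloor-1$, with $\rho(\text{root})\ge1/2$. Its internal nodes have zero cost and choose a child deterministically. Its leaves are leaky. All actions in the tree are optimal. For any $\pi$, some pair $z$ at a leaf has $d^\pi(z)\le4/|\cZ|$. Since $\gamma^H\ge1/4$, some optimal $\pi'$ has $d^{\pi'}(z)\ge1/16$. Hence $R^2=\Omega(|\cZ|H^3)$.

For $\pi_U$ we use the following \emph{lock}. Let $m=|\cS|-2$. The states are $1,\dots,m$, an absorbing trap, and a sink. State $m$ is leaky. At $i<m$, action $1$ leads to $i+1$ and all other actions lead to the trap. At the trap and at each $i<m$, all actions cost $1/(1+\gamma)$. Every state other than the sink then has value $v$, and all its actions are optimal. Also $\Delta^*=1$.

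Let $\pi'$ always play action $1$. As $\rho(1)\to1$, we have $d^{\pi'}(m,1)\to\gamma^{m-1}/(1+\gamma)$, and $d^{\pi_U}(m,1)$ tends to $|\cA|^{-m}$ times this value. Hence $R(M,\pi_U)^2=\Omega((\gamma|\cA|)^mH^3)$.
\end{proof}

\subsection{Non-asymptotic Sample Complexity}

In model (G) the price does not involve $|\cZ|$. The next theorem shows that this persists at finite accuracy. It uses two known subroutines. Constants are absolute from here on.

The first is plug-in planning \cite[Theorem 1]{AMK}, \cite[Theorem 1]{AKY}. For $\epsilon\in(0,1]$, draw $CH^3\epsilon^{-2}\log(|\cZ|H/\delta)$ samples from each pair. Then with probability $1-\delta$, $\|\hat\Delta-\Delta\|_\infty\le\epsilon$ and the empirical optimal policy is $\epsilon$-optimal at every state.

The second estimates a single number $V^\pi(s)$ within $\epsilon$, with probability $1-\delta$, from $CH^3\epsilon^{-2}\log(2/\delta)$ samples. A rollout stopped with probability $1-\gamma$ per step has mean length $H$. Its total cost has mean $V^\pi(s)$ and second moment at most $2H^2$. So a group of $O(H^2/\epsilon^2)$ rollouts is accurate and uses $O(H^3/\epsilon^2)$ samples with probability $3/4$. Abort any group that exceeds this budget, and take the median of $O(\log(2/\delta))$ group averages.

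\begin{theorem}[Additive Price]\label{thm:additive}
In model (G), for each $\delta\in(0,1/2)$ there is a learner with the following properties on every instance. Let
\[
N(\epsilon)=CH^3\epsilon^{-2}\big(|\cZ|\log(|\cZ|H/\delta)+\log\log(1/\epsilon)\big).
\]
\begin{itemize}
\item[(i)] For all $\epsilon\in(0,1/4]$ and $n\ge N(\epsilon)$, we have $\|V^{\pi_n}-V^*\|_\infty\le\epsilon$ with probability $1-\delta$.
\item[(ii)] Almost surely, $\pi_n=\pi_U$ for all large $n$.
\item[(iii)] With probability $1-\delta$, $\pi_n=\pi_U$ for all $n\ge N\big(\Delta_0/(C\log(1/\Delta_0))\big)$, where $\Delta_0=\min\{\Delta^*,1/2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Epoch $j=1,2,\dots$ uses fresh samples, $\epsilon_j=2^{-j}$ and $\delta_j=\delta/(4j^2)$. It has four steps.
\begin{enumerate}
\item Estimate $\Delta$ within $j\epsilon_j$, with failure probability $\delta_j$. Let $\bar\pi$ be uniform on the actions whose estimated gap value is at most $j\epsilon_j$.
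\item Compute an $\epsilon_j$-optimal policy $\hat\pi$, with failure probability $\delta/3$.
\item Estimate $V^{\bar\pi}-V^{\hat\pi}$ within $\epsilon_j$ at all states, with failure probability $\delta/3$. Let $x$ maximize the estimate.
\item Estimate $V^{\bar\pi}(x)-V^{\hat\pi}(x)$ again within $\epsilon_j$, with failure probability $\delta_j$. Output $\bar\pi$ if this estimate is at most $\epsilon_j$, and $\hat\pi$ otherwise.
\end{enumerate}
The output is kept until the next epoch ends. Steps 1--3 cost $O(|\cZ|H^3\epsilon_j^{-2}\log(|\cZ|H/\delta))$ samples, because the coarser accuracy of step 1 pays for its higher confidence. Step 4 costs $O(H^3\epsilon_j^{-2}\log(j/\delta))$. We pad each epoch to its full budget.

If steps 2--4 succeed and $\bar\pi$ is accepted, then $V^{\bar\pi}-V^{\hat\pi}$ is at most $2\epsilon_j$ at $x$ and at most $4\epsilon_j$ everywhere. So whenever these steps succeed, the output is $5\epsilon_j$-optimal. Summing the budgets proves (i).

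Suppose $2j\epsilon_j<\Delta^*$ and steps 1 and 4 succeed. Then $\bar\pi=\pi_U$, and it is accepted whatever steps 2 and 3 returned. Since $\sum_j2\delta_j<\delta$, the Borel--Cantelli lemma gives (ii) and a union bound gives (iii).
\end{proof}

At the target accuracy, only one comparison at one state needs summable failure probabilities. This is why the iterated logarithm is paid once. Separating search from verification is known in bandits \cite{Karnin}, where an additive iterated logarithm also appears in best-arm identification \cite{CL}.

\section{On-policy Learning and the Choice of the Limit}\label{sec:onpolicy}

Under on-policy sampling, the limit also determines which data the learner will see. Proposition \ref{prop:values} shows that this makes $\pi_U$ exponentially more expensive than $\pi_C$ as $n\to\infty$. We now prove a separation that is non-asymptotic and survives logarithmic factors. We call $\sum_{n\le N}\gap(\pi_n)$ the regret.

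\subsection{Settling on the Maximal-entropy Policy}

\begin{theorem}\label{thm:lock}
Let $\gamma\ge1/2$, $|\cS|\ge4$ and $\rho(1)\ge1-2^{-|\cS|}$, and let $T\ge H$ be an integer. Suppose that on the lock, with probability at least $1/2$, a learner in model (O) has $\|\pi_n-\pi_U\|_\infty\le1/4$ for all $n\ge T$. Then there is an instance $M'$ with
\[
\EE_{M'}\gap_{M'}(\pi_n)\ge\frac{\gamma^{|\cS|}H^{3/2}}{C\sqrt T}\qquad\text{for all }T\le n\le N:=\big\lceil(4/3)^{|\cS|-3}\,T\big\rceil.
\]
In particular, let $H=|\cS|$ and $|\cA|=2$. If the expected regret after $n\ge2$ steps is at most $\mathrm{poly}(|\cS|)\sqrt n\log^kn$ on every instance, for a fixed $k$, then $T\ge\exp(\exp(\Omega(|\cS|)))$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the event that $\pi_n(1|i)\le3/4$ for all $i\le m$ and $T\le n\le N$. On the lock $M$ it has probability at least $1/2$. Modify the learner so that it plays uniformly from the first violation of this condition onward. This does not change the probability of $\mathcal G$ on any instance.

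Consider the modified learner at a step $n\in(T,N]$. It can be at state $m$ only if no reset occurred after step $T$, or the last reset missed state $1$, or the first $m-1$ actions after that reset were all equal to $1$. These events have probabilities at most $\gamma^{n-T}$, $2^{-|\cS|}$ and $(3/4)^{m-1}$. The expected number of samples at state $m$ up to step $N$ is therefore at most
\[
T+H+2N(3/4)^{m-1}\le6T.
\]

Obtain $M'$ by lowering the probability of staying at $m$ under action $1$ from $\gamma$ to $\gamma-\kappa$, where $\kappa=1/(16\sqrt{HT})\le1/(16H)$. Each sample of $(m,1)$ contributes at most $4H\kappa^2$ to the Kullback--Leibler divergence. The total is at most $24/256$. Pinsker's inequality gives $\PP_{M'}(\mathcal G)\ge1/4$.

Apply Lemma \ref{lem:perturb}(i) with $e=-\gamma\kappa v\one_{(m,1)}$. Let $\pi'$ always play action $1$, and let $h^\pi$ be the expected discount at the first visit to $m$. Then $h^\pi\le h^{\pi'}$ and $h^{\pi'}\ge\gamma^{m-1}/2$. Also
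\[
Hd^\pi_{M'}(m,1)=\frac{h^\pi\,\pi(1|m)}{1-\gamma^2+\gamma\kappa\,\pi(1|m)}.
\]
This is at least $\frac{16}{17}vh^{\pi'}$ for $\pi=\pi'$, and at most $\frac34vh^{\pi'}$ when $\pi(1|m)\le3/4$. So on $\mathcal G$ we have $\gap_{M'}(\pi_n)\ge\gamma^m\kappa v^2/12$, which proves the first claim.

If $H=|\cS|$, then $\gamma^{|\cS|}\ge1/4$. Since $N-T\ge N/4$, the expected regret on $M'$ is at least $N/(C\sqrt T)$. The assumed bound forces $\mathrm{poly}(|\cS|)\log^kN\ge(4/3)^{(|\cS|-3)/2}$. Finally, $\log T\ge\log N-|\cS|$.
\end{proof}

It is classical that uniformly random actions explore a lock slowly \cite{KS}. Here the learner may explore in any way before time $T$, and the obstruction is that it can almost never afford to stop. With a generative model, Theorem \ref{thm:additive} reaches $\pi_U$ on the same instance after $\tilde O(|\cZ|H^3)$ samples.

\subsection{A Homotopic Method for the Analytic Center}

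We now keep the vanishing regularization of \cite{LLZ}, but apply it to the visitation measure. The confidence sets follow \cite{JOA}. Logarithmic barriers on visitation measures were used for adversarial MDPs in \cite{LLWZ}.

An \emph{episode} is the stretch between two resets, and one policy $\pi^k$ is used throughout episode $k$. For simplicity we keep only the last transition of each episode. Its pair has law $d_k=d^{\pi^k}$. In this subsection, $N_k$ and $\hat P_k$ are computed from these transitions before episode $k$. For sufficiently large absolute constants $C_0$ and $C_1$, set
\[
\iota_k=\log(2|\cZ|Hk),\qquad
b_k(z)=\min\Big\{2,\ C_0\sqrt{|\cS|\iota_k/N_k(z)}\Big\},\qquad
\tau_k=C_1H^2|\cS|\sqrt{|\cA|}\,\frac{\iota_k}{\sqrt k}.
\]
Let $\Phi_k(d)=\sum_z\log(d(z)+k^{-1/4})$.

\begin{method}[Optimistic barrier homotopy]\label{alg:barrier}
In episode $k$, let $(\tilde\pi,\tilde P)$ minimize
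\[
f_{(\tilde P,c)}(\tilde\pi)-\tau_k\Phi_k\big(d^{\tilde\pi}_{\tilde P}\big)
\quad\text{subject to}\quad\|\tilde P(\cdot|z)-\hat P_k(\cdot|z)\|_1\le b_k(z)\ \text{ for all }z.
\]
Play $\pi^k(a|s)=(1-k^{-1/2})\tilde\pi(a|s)+k^{-1/2}/|\cA|$.
\end{method}

Let $p=\min_{z\in\cZ^*}\max_{\pi\in\Pi^*}d^\pi(z)$ measure how well optimal policies can reach the optimal pairs. The algorithm knows neither $p$ nor $\Delta^*$.

\begin{theorem}\label{thm:center}
On every instance, Algorithm \ref{alg:barrier} satisfies
\[
\EE\sum_{k\le K}\gap(\pi^k)=\tilde O\big(H^2|\cS|^2|\cA|^{3/2}\sqrt K\big).
\]
There is a $K_0$, polynomial in $|\cZ|$, $H$, $1/\Delta^*$ and $1/p$, such that for every $K\ge K_0$,
\[
\PP\big(\|\pi^K-\pi_C\|_\infty>\tfrac14\iota_K^{-1/4}\big)\le K^{-2}.
\]
In particular, $\pi^k\to\pi_C$ almost surely.
\end{theorem}

\begin{proof}
Write $\iota=\iota_K$, $\bar d=d^{\pi_C}$ and $D_k=\sum_{i<k}d_i$. An empirical distribution of $t$ samples on $\cS$ has $\ell_1$ error above $r$ with probability at most $2^{|\cS|}e^{-tr^2/2}$ \cite{Weissman}. Combine this with \eqref{eq:chernoff} and a union bound. With probability $1-K^{-2}$, for all $k\in[K/2,K]$, the kernel $P$ is feasible and
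\begin{equation}\label{eq:width}
b_k(z)\le C\sqrt{|\cS|\iota/(1+D_k(z))}\qquad\text{for all }z.
\end{equation}
We work on this event and with these $k$. The constants $C$ and $C'$ below do not depend on $C_1$.

\emph{Regret.}
Let $\tilde d_k=d^{\tilde\pi}_{\tilde P}$ be the planned measure. Put
\[
\beta_k=H\|\tilde d_k-d_k\|_1,\qquad \bar\beta=H^2|\cS|\sqrt{|\cA|\iota/K}.
\]
Then $\tau_k$ is within an absolute factor of $C_1\sqrt\iota\,\bar\beta$. Lemma \ref{lem:perturb}(ii) gives the first inequality in
\begin{equation}\label{eq:beta}
\beta_k\le2H^2\big(k^{-1/2}+\ip{d_k}{b_k}\big),\qquad \sum_{k\in[K/2,K]}\beta_k\le CK\bar\beta.
\end{equation}
The second follows from \eqref{eq:width}, since $\sum_z\sum_{k\le K}d_k(z)/\sqrt{1+D_k(z)}\le2\sqrt{|\cZ|K}$. Comparing the minimizer with the feasible pair $(\pi_C,P)$ gives
\begin{equation}\label{eq:basic}
0\le\gap(\pi^k)\le\beta_k+\tau_k\big(\Phi_k(\tilde d_k)-\Phi_k(\bar d)\big)\le\beta_k+\tau_k|\cZ|\iota.
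\end{equation}
Summing over $k$, and then over dyadic windows, proves the regret bound.

\emph{Accurate plans are near the center.}
Call a quantity \emph{negligible} if it is at most $K^{-1/5}$ times a polynomial in $|\cZ|,H,1/\Delta^*,1/p$. By \eqref{eq:center}, $\bar d\ge p/|\cZ|$ on $\cZ^*$.

Move the probability that $\pi^k$ gives to suboptimal actions onto optimal ones, and let $d_k^\circ$ be the resulting visitation measure. By Lemma \ref{lem:perturb},
\begin{equation}\label{eq:round}
\|d_k-d_k^\circ\|_1\le2H\,d_k(\cZ\setminus\cZ^*)\le2\gap(\pi^k)/\Delta^*.
\end{equation}
Suppose that $\beta_k\le C'\bar\beta$. The function $\Phi_k$ is $k^{1/4}$-Lipschitz in $\ell_1$. So \eqref{eq:basic} and \eqref{eq:round} show that $|\Phi_k(\tilde d_k)-\Phi_k(d_k^\circ)|$ is negligible. By \eqref{eq:basic} again, $\Phi_k(\bar d)-\Phi_k(d_k^\circ)$ is at most $\beta_k/\tau_k$ plus a negligible term.

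For $z\in\cZ^*$, put $r_z=(d_k^\circ(z)+k^{-1/4})/\bar d(z)$. Then $-\sum_z\log r_z\le\Phi_k(\bar d)-\Phi_k(d_k^\circ)$. By \eqref{eq:center}, $\sum_z(r_z-1)$ is at most a negligible term. Thus, for $K\ge K_0$,
\[
\sum_{z\in\cZ^*}(r_z-1-\log r_z)\le\frac{C}{C_1\sqrt\iota}.
\]
Each summand is nonnegative, so $|r_z-1|\le C(C_1\sqrt\iota)^{-1/2}$. The differences $|d_k(z)/\bar d(z)-r_z|$ are negligible, and so is $d_k(\cZ\setminus\cZ^*)/\min_{\cZ^*}\bar d$. For $C_1$ large, we conclude that
\begin{equation}\label{eq:stable}
\beta_k\le C'\bar\beta\quad\Longrightarrow\quad d_k\ge\bar d/2\ \text{ and }\ \|\pi^k-\pi_C\|_\infty\le\tfrac14\iota^{-1/4}.
\end{equation}

\emph{The last plan is accurate.}
By \eqref{eq:beta}, for $C'$ large, at least half of the $k\in[K/2,K)$ satisfy the hypothesis of \eqref{eq:stable}. Hence $D_K\ge K\bar d/C$. The uniform component of $\pi^k$ also gives $D_K(z)\ge p\sqrt K/(C|\cZ||\cA|)$ for every $z$. By \eqref{eq:width}, $\|b_K\|_\infty$ is negligible. By \eqref{eq:width}, the Cauchy--Schwarz inequality and \eqref{eq:center},
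\[
\ip{d_K^\circ}{b_K}\le C\sqrt{|\cS|\iota/K}\sum_{z\in\cZ^*}\frac{d_K^\circ(z)}{\sqrt{\bar d(z)}}\le C\sqrt{|\cS||\cZ|\iota/K}.
\]
Now \eqref{eq:beta}, \eqref{eq:round} and \eqref{eq:basic} give
\[
\beta_K\le C\bar\beta+\frac{4H^2\|b_K\|_\infty}{\Delta^*}\big(\beta_K+\tau_K|\cZ|\iota\big).
\]
The constant $C$ here does not depend on $C'$, and the fraction is negligible. So $\beta_K\le C'\bar\beta$ for $K\ge K_0$, provided that we choose first $C'$, then $C_1$, then $K_0$. Applying \eqref{eq:stable} with $k=K$ proves the probability bound. The Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

Episodes have mean length $H$, so Algorithm \ref{alg:barrier} meets the regret requirement of Theorem \ref{thm:lock}. On the lock with $H=|\cS|$ we have $\Delta^*=1$ and $p=\Omega(1/|\cS|)$. With high probability, the algorithm therefore stays within $1/4$ of $\pi_C$ after polynomially many samples. On the same instance and under the same requirement, staying within $1/4$ of $\pi_U$ takes every learner doubly exponentially many.

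\section{Concluding Remarks}\label{sec:conclusion}

Almost sure policy convergence costs an iterated logarithm, and its coefficient is the radius of the optimal set around the limit. With an adaptive generative model, this cost is additive, and its order does not depend on the limit or on the size of the MDP. Under on-policy sampling the limit must keep testing its competitors. The analytic center does so efficiently and the maximal-entropy policy does not.

Three questions remain. Our learners are model-based, and we do not know whether a model-free mirror descent method can match Theorem \ref{thm:additive}. The regret in Theorem \ref{thm:center} has not been optimized in $|\cS|$, $|\cA|$ and $H$, and its bound on the distance to the limit decays only logarithmically. Finally, the exact on-policy constant is established here only for nonrandom limits.

\end{document}
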